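\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\svec}{\operatorname{svec}}
\newcommand{\smat}{\operatorname{smat}}
\newcommand{\vecop}{\operatorname{vec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal{B}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{A Direct Proof of the Spectral-Box Formula for Spin-Free Sum-of-Squares Energy Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best spin-free sum-of-squares (SOS) bound on the energy of an electronic Hamiltonian is defined by a semidefinite program with a quartic number of variables. Bao, Wu, Ge, and Ye showed that it equals the minimum of a convex quadratic function over the symmetric matrices between zero and the identity. Their proof passes through three intermediate programs and then applies strong duality. We prove the theorem from two identities. Applying one explicit linear functional to an SOS certificate shows that its bound cannot exceed the quadratic minimum. Completing the square at a minimizer gives a certificate that attains this minimum. The argument needs no coefficient equations, intermediate program, Schur complement, or duality theorem. It covers singular two-electron matrices, attainment, and certificate recovery at every feasible point. The same two identities determine the bound when a particle-number constraint is added.
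\end{abstract}

\section{Introduction}

An operator identity
\begin{equation}
 H+\lambda I=\sum_\alpha O_\alpha^\dagger O_\alpha
\end{equation}
certifies that no state has energy below $-\lambda$. Once the admissible operators $O_\alpha$ are fixed, finding the least $\lambda$ is a semidefinite program (SDP).

Low et al.~\cite{low2025} used a spin-free family of such operators to accelerate the quantum simulation of molecules. Rubin, Low, and DePrince~\cite{rubin2026} placed that family in a weighted-SOS framework and noted that its hole generators can be traded for the identity operator. Bao, Wu, Ge, and Ye~\cite{bao2026} then proved that, for $N$ spatial orbitals, the best spin-free bound equals
\begin{equation}
 \min_{0\preceq\Gamma\preceq I_N}\phi(\Gamma),\qquad
 \phi(\Gamma)=4\gamma^TH_2\gamma+2\Tr(H_1\Gamma),\qquad \gamma=\svec(\Gamma),
 \label{eq:intro}
\end{equation}
where $H_1$ and $H_2\succeq0$ hold the one- and two-electron coefficients. This formula underlies their computations with about $10^4$ orbitals. Their proof, the only one we know, matches operator coefficients, transforms the SDP three times, and computes the Lagrange dual of the last program.

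The function $\phi$ results from $H$ when each $a_{i\sigma}^\dagger a_{j\sigma}$ is replaced by the number $\Gamma_{ij}$. The same replacement in a certificate would make every square nonnegative and give $\phi(\Gamma)+\lambda\geq0$ at once. It is not well defined, because the operators do not commute. Our main step is to add two correction terms that turn it into a linear functional. Both corrections vanish on $H$, and one of them forces both to vanish on every certificate.

The paper has three parts:
\begin{enumerate}[leftmargin=*]
\item A test functional that turns any certificate into a scalar identity showing that $\phi+\lambda$ is convex, and nonnegative on the spectral box.
\item A proof of \eqref{eq:intro}, with attainment and recovery, from this identity and a completed square. This gives Theorem~3.4 and Propositions~3.5 and~3.6 of Ref.~\cite{bao2026}. The equivalence of their primal programs (Theorem~3.3 there) becomes a consequence.
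\item The corresponding formula at a prescribed particle number.
\end{enumerate}

\paragraph{Relation to existing methods.}
The formula \eqref{eq:intro}, the recovered matrices $D_\Gamma,Q_\Gamma$, and the identification of the objective gap with the Frank--Wolfe gap~\cite{jaggi2013} are due to Bao et al.~\cite{bao2026}. Our functional combines two other ideas from that paper: opposite-spin terms exclude antisymmetric generators (Appendix~A.2 there), and $\Gamma$ defines a dual witness for the coefficient equations (Appendix~C there). What is new is that a single functional on the operators does both jobs, so that the coefficient equations and the reductions built on them are never needed. Its free parameter performs one step of facial reduction~\cite{borwein1981}.

The completed square is the mean-field subtraction of auxiliary-field Monte Carlo~\cite{motta2018}. Bounding a convex mean-field energy by its tangent, with a chemical potential, appears in Bordignon et al.~\cite{bordignon2024}. For commuting variables, exactness of the first SOS relaxation of an SOS-convex problem is treated by Lasserre~\cite{lasserre2009}. None of these results is assumed below.

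Section~\ref{sec:model} fixes the model and Section~\ref{sec:main} states the results. Appendix~\ref{app:main} contains the whole proof of the main theorem. Appendix~\ref{app:extra} treats the two consequences.

\section{Electronic Hamiltonian and spin-free certificates}
\label{sec:model}

\subsection{Notation and coefficient matrices}

Let $a_{i\sigma}$, with $1\leq i\leq N$ and $\sigma\in\{\uparrow,\downarrow\}$, be the annihilation operators on the full fermionic Fock space, and let $I$ be the identity operator. All matrices are real. We write $\mathbb S^n$ for the symmetric matrices of order $n$, and $\ip AB=\Tr(A^TB)$. For any $N\times N$ matrix $A$, put
\[
 E_\sigma(A)=\sum_{i,j}A_{ij}a_{i\sigma}^\dagger a_{j\sigma},\qquad
 E(A)=E_\uparrow(A)+E_\downarrow(A)=\sum_{i,j}A_{ij}E_{ij}.
\]
Then $E(A)^\dagger=E(A^T)$. The Hamiltonian is
\[
 H=E(H_1)+\sum_{i,j,k,l}(H_{\rm full})_{ij,kl}E_{ij}E_{kl}.
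\]
As in Ref.~\cite{bao2026}, the matrices $H_1$ and $H_{\rm full}$ are symmetric, and $(H_{\rm full})_{ij,kl}$ is unchanged by $i\leftrightarrow j$ and by $k\leftrightarrow l$. We omit the core energy, which shifts every bound by the same constant.

Fix an orthonormal basis $F_1,\dots,F_d$ of $\mathbb S^N$, where $d=N(N+1)/2$. Let $\svec$ be the coordinate map and $\smat$ its inverse. The symmetries of $H_{\rm full}$ say exactly that $H_{\rm full}=UH_2U^T$ for some $H_2\in\mathbb S^d$, where $U$ has columns $\vecop(F_\mu)$. Thus
\begin{equation}
 H=E(H_1)+u^TH_2u,\qquad u_\mu=E(F_\mu)=u_\mu^\dagger .
 \label{eq:H}
\end{equation}
The pair $(H_1,H_2)\in\mathbb S^N\times\mathbb S^d$ is arbitrary. We define $\phi$ on all of $\mathbb S^N$ by the expression in \eqref{eq:intro}, and set
\[
 \cB=\{\Gamma\in\mathbb S^N:0\preceq\Gamma\preceq I_N\},\qquad
 \phi_*=\min_{\Gamma\in\cB}\phi(\Gamma).
\]
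The minimum exists because the spectral box $\cB$ is compact.

\subsection{The five-block model}

Let $z$ be the column of the $2N^2$ operators
\[
 x_{ij}=E_{ji},\qquad
 y_{ij}=\sum_\sigma a_{j\sigma}a_{i\sigma}^\dagger=2\delta_{ij}I-E_{ij}.
\]
The model of Refs.~\cite{low2025,bao2026} is
\begin{equation}
 \begin{aligned}
 \lambda_*=\min\quad&\lambda\\
 \text{s.t.}\quad&H+\lambda I=z^\dagger G_{\rm SF}z+\sum_{\sigma,i,j}
 \bigl[(D_\sigma)_{ij}a_{i\sigma}^\dagger a_{j\sigma}
 +(Q_\sigma)_{ij}a_{i\sigma}a_{j\sigma}^\dagger\bigr],\\
 &G_{\rm SF},\,D_\uparrow,\,D_\downarrow,\,Q_\uparrow,\,Q_\downarrow\succeq0 .
 \end{aligned}
 \tag{SOS-SDP}\label{eq:sos}
\end{equation}
A feasible point is called a \emph{certificate of value $\lambda$}.

Since $x_{11}+y_{11}=2I$, the real span of the entries of $z$ consists of the operators $E(V)+cI$. Write $G_{\rm SF}$ as a sum of rank-one positive semidefinite matrices and anticommute the $Q_\sigma$ terms. A certificate is then the same as an identity
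\begin{equation}
 H+\lambda I=\sum_\alpha O_\alpha^\dagger O_\alpha
 +\sum_\sigma\bigl[E_\sigma(D_\sigma-Q_\sigma)+\Tr(Q_\sigma)I\bigr],
 \qquad O_\alpha=E(V_\alpha)+c_\alpha I,
 \label{eq:cert}
\end{equation}
with $D_\sigma,Q_\sigma\succeq0$ and finitely many $V_\alpha\in\R^{N\times N}$ and $c_\alpha\in\R$. The matrices $V_\alpha$ are not assumed to be symmetric.

\section{Exact reformulation from two identities}
\label{sec:main}

\subsection{From a certificate to the spectral box}

The normal-ordered monomials in the creation and annihilation operators are linearly independent, so a linear functional may be given arbitrary values on them. Among these monomials are $I$, the $a_{i\sigma}^\dagger a_{j\sigma}$, and, up to sign, the products $a_{i\uparrow}^\dagger a_{j\uparrow}a_{k\downarrow}^\dagger a_{l\downarrow}$. Given $\Gamma\in\mathbb S^N$ and $\tau\in\R$, we can therefore define $\omega$ by
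\begin{equation}
 \begin{gathered}
 \omega(I)=1,\qquad \omega\bigl(E_\sigma(A)\bigr)=\ip A\Gamma,\\
 \omega\bigl(E_\uparrow(A)E_\downarrow(B)\bigr)
 =2\ip A\Gamma\ip B\Gamma-\ip{AB}\Gamma+\tau\ip{A^T-A}{B-B^T},
 \end{gathered}
 \label{eq:omega}
\end{equation}
and by $\omega=0$ on all other normal-ordered monomials. The term $-\ip{AB}\Gamma$ offsets the contraction that arises when a same-spin product is normal ordered. The term in $\tau$ detects nonsymmetric generators. Applying $\omega$ to \eqref{eq:cert} gives the first identity.

\begin{proposition}[Evaluation of a certificate]
\label{prop:eval}
In any certificate \eqref{eq:cert}, every $V_\alpha$ is symmetric, and for all $\Gamma\in\mathbb S^N$,
\begin{equation}
 \phi(\Gamma)+\lambda=\sum_\alpha\bigl(2\ip{V_\alpha}\Gamma+c_\alpha\bigr)^2
 +\sum_\sigma\bigl[\ip{D_\sigma}\Gamma+\ip{Q_\sigma}{I_N-\Gamma}\bigr].
 \label{eq:eval}
\end{equation}
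Consequently $H_2\succeq0$ and $\lambda\geq-\phi_*$.
\end{proposition}
See Appendix~\ref{app:eval} for the proof.

\subsection{From the spectral box to a certificate}

For $\Gamma\in\cB$ and $\gamma=\svec(\Gamma)$, we use the quantities of Ref.~\cite{bao2026}:
\begin{gather*}
 K_\Gamma=\tfrac12\nabla\phi(\Gamma)=H_1+4\smat(H_2\gamma),\qquad
 D_\Gamma=(K_\Gamma)_+,\qquad Q_\Gamma=(-K_\Gamma)_+,\\
 \lambda_P(\Gamma)=4\gamma^TH_2\gamma+2\Tr(Q_\Gamma),\qquad
 g_{\rm FW}(\Gamma)=\max_{Z\in\cB}\ip{\nabla\phi(\Gamma)}{\Gamma-Z}.
\end{gather*}
Here $(\cdot)_+$ is the positive spectral part, so $K_\Gamma=D_\Gamma-Q_\Gamma$. Centering $u$ at $2\gamma$ gives the second identity.

\begin{proposition}[Completing the square]
\label{prop:square}
Let $H_2\succeq0$ and $\Gamma\in\cB$. Then
\begin{equation}
 H+\lambda_P(\Gamma)I=(u-2\gamma I)^TH_2(u-2\gamma I)
 +E(D_\Gamma-Q_\Gamma)+2\Tr(Q_\Gamma)I
 \label{eq:square}
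\end{equation}
is a certificate, and $\lambda_P(\Gamma)+\phi(\Gamma)=g_{\rm FW}(\Gamma)$. The maximum defining $g_{\rm FW}(\Gamma)$ is attained at the projector onto the negative eigenspace of $K_\Gamma$.
\end{proposition}
See Appendix~\ref{app:square} for the proof.

\subsection{The spectral-box formula}

The Frank--Wolfe gap vanishes at a minimizer of $\phi$, and there the two propositions meet.

\begin{theorem}[Spectral-box formula~\cite{bao2026}]
\label{thm:main}
If $H_2\not\succeq0$, then \eqref{eq:sos} is infeasible. If $H_2\succeq0$, its set of feasible values is $[-\phi_*,\infty)$. In particular, its optimum is attained and
\[
 \lambda_*=-\min_{0\preceq\Gamma\preceq I_N}\phi(\Gamma).
\]
The certificate \eqref{eq:square} is optimal whenever $\Gamma$ minimizes $\phi$ on $\cB$, and every $\Gamma\in\cB$ satisfies
\begin{equation}
 \phi(\Gamma)-g_{\rm FW}(\Gamma)\leq-\lambda_*\leq\phi(\Gamma).
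 \label{eq:interval}
\end{equation}
\end{theorem}
See Appendix~\ref{app:thm} for the proof.

\subsection{The bordered programs}

Ref.~\cite{bao2026} also states the formula for two smaller programs. They played no part above, and we include them to cover the whole statement. In both, the matrices $D$ and $Q$, with or without a spin index, are positive semidefinite. The first has $s=\vecop(S)$ with $S\in\R^{N\times N}$:
\begin{equation}
 \min\ 4q+\sum_\sigma\Tr(Q_\sigma)\quad\text{s.t.}\quad
 \begin{bmatrix}H_{\rm full}&s\\s^T&q\end{bmatrix}\succeq0,\quad
 D_\sigma-Q_\sigma=H_1-2(S+S^T).
 \tag{PM}\label{eq:pm}
\end{equation}
The second has $t\in\R^d$:
\begin{equation}
 \min\ 4q+2\Tr(Q)\quad\text{s.t.}\quad
 \begin{bmatrix}H_2&t\\t^T&q\end{bmatrix}\succeq0,\quad
 D-Q=H_1-4\smat(t).
 \tag{P0}\label{eq:p0}
\end{equation}

\begin{proposition}[Bordered programs]
\label{prop:bordered}
The programs \eqref{eq:pm} and \eqref{eq:p0} have the same feasible values as \eqref{eq:sos}. If $H_2\succeq0$ and $\Gamma\in\cB$, then
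\begin{equation}
 (t,q,D,Q)=(-H_2\gamma,\ \gamma^TH_2\gamma,\ D_\Gamma,\ Q_\Gamma)
 \label{eq:point}
\end{equation}
is feasible for \eqref{eq:p0} with value $\lambda_P(\Gamma)$. It is optimal when $\Gamma$ minimizes $\phi$ on $\cB$.
\end{proposition}
See Appendix~\ref{app:bordered} for the proof.

\section{Discussion}

The two proofs differ in what they must establish about the feasible set. Ref.~\cite{bao2026} describes it completely, through coefficient matching, a contraction with a left inverse, a range condition, spin averaging, and a factorization of $H_2$ followed by a Schur complement. Equality of the optimal values then comes from Slater's condition, and attainment from a compactness argument for the primal variables. We need only the scalar identity \eqref{eq:eval} about a general certificate, and we do not rederive the maps between the intermediate programs. The vanishing of $g_{\rm FW}$ at a minimizer, which Ref.~\cite{bao2026} uses after strong duality to recover a solution, here supplies both equality and attainment.

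The functional also shows why the bound is of mean-field type. Non-Hermitian squares can strengthen an SOS bound through the commutators they contain~\cite{hastings2023}. In this model the commutator appears as the term $\ip{V^TV-VV^T}\Gamma$ in \eqref{eq:osquare} below. The symmetries of the integrals force $V=V^T$ and remove it.

Bao et al.\ ask whether symmetry-constrained models admit similar reductions. For particle number, the two identities answer this directly. Following Ref.~\cite{rubin2026}, let $r=E(I_N)-\eta I$, and allow an extra term $fr+rf^\dagger$ on the right of \eqref{eq:cert}. We take a spin-free multiplier $f=E(B)+cI$, with arbitrary $B\in\R^{N\times N}$ and $c\in\R$.

\begin{proposition}[Prescribed particle number]
\label{prop:number}
Let $H_2\succeq0$ and $0\leq\eta\leq2N$. The least value of a certificate with this extra term is
\[
 -\min\{\phi(\Gamma):\Gamma\in\cB,\ 2\Tr(\Gamma)=\eta\},
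\]
and it is attained with $B=0$.
\end{proposition}
See Appendix~\ref{app:number} for the proof. Thus a spin-free multiplier improves the bound no more than a chemical potential does.

\section{Conclusion}

The spectral-box formula rests on one expansion of $\omega(E(A)E(B))$ and one completed square. The first bounds every certificate by $\phi$, and the second meets that bound at a minimizer. The rank of $H_2$ never enters, and beyond the anticommutation relations the proof uses only the spectral theorem and first-order optimality on a compact convex set.

\begin{thebibliography}{9}
\bibitem{bao2026}
Y.~Bao, Y.~Wu, D.~Ge, and Y.~Ye.
A new computational model for the spin-free sum-of-squares energy bounds of electronic Hamiltonian.
arXiv:2611.14319, 2026.

\bibitem{bordignon2024}
A.~Bordignon, E.~Canc\`es, G.~Dusson, G.~Kemlin, R.~A. Lainez Reyes, and B.~Stamm.
Fully guaranteed and computable error bounds on the energy for periodic Kohn--Sham equations with convex density functionals.
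arXiv:2409.11769, 2024.

\bibitem{borwein1981}
J.~M. Borwein and H.~Wolkowicz.
Regularizing the abstract convex program.
\emph{J. Math. Anal. Appl.}, 83:495--530, 1981.

\bibitem{hastings2023}
M.~B. Hastings.
Field theory and the sum-of-squares for quantum systems.
arXiv:2302.14006, 2023.

\bibitem{jaggi2013}
M.~Jaggi.
Revisiting Frank--Wolfe: projection-free sparse convex optimization.
In \emph{Proceedings of the 30th International Conference on Machine Learning}, 2013.

\bibitem{lasserre2009}
J.~B. Lasserre.
Convexity in semi-algebraic geometry and polynomial optimization.
\emph{SIAM J. Optim.}, 19:1995--2014, 2009. arXiv:0806.3784.

\bibitem{low2025}
G.~H. Low, R.~King, D.~W. Berry, Q.~Han, A.~E. DePrince III, A.~White, R.~Babbush, R.~D. Somma, and N.~C. Rubin.
Fast quantum simulation of electronic structure by spectrum amplification.
arXiv:2502.15882, 2025.

\bibitem{motta2018}
M.~Motta and S.~Zhang.
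Ab initio computations of molecular systems by the auxiliary-field quantum Monte Carlo method.
\emph{WIREs Comput. Mol. Sci.}, 8:e1364, 2018. arXiv:1711.02242.

\bibitem{rubin2026}
N.~C. Rubin, G.~H. Low, and A.~E. DePrince III.
Near-frustration-free electronic structure Hamiltonian representations and lower bound certificates.
arXiv:2602.05069, 2026.
\end{thebibliography}

\appendix

\section{Proofs of the two identities and the main theorem}
\label{app:main}

\subsection{Proof of Proposition~\ref{prop:eval}}
\label{app:eval}

\begin{proof}
Fix $\Gamma\in\mathbb S^N$ and $\tau\in\R$, and let $\omega$ be the functional \eqref{eq:omega}.\footnote{The independence used to define $\omega$ is standard. Write the normal-ordered monomials as $a_J^\dagger a_{J'}$, for sets $J,J'$ of spin orbitals. In a nontrivial combination, pick an occurring $J'$ of least size and act on the state with exactly $J'$ occupied. Terms with another second index give zero, and the rest give distinct basis states, up to sign.}
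By anticommutation,
\[
 E_\sigma(A)E_\sigma(B)=E_\sigma(AB)
 +\sum_{i,j,k,l}A_{ij}B_{kl}\,a_{i\sigma}^\dagger a_{k\sigma}^\dagger a_{l\sigma}a_{j\sigma},
\]
so $\omega$ takes the value $\ip{AB}\Gamma$ on each of the two same-spin terms of $E(A)E(B)$. The two opposite-spin terms are $E_\uparrow(A)E_\downarrow(B)$ and $E_\uparrow(B)E_\downarrow(A)$. Adding the four values gives
\begin{equation}
 \omega\bigl(E(A)E(B)\bigr)=4\ip A\Gamma\ip B\Gamma
 +\ip{AB-BA}\Gamma+2\tau\ip{A^T-A}{B-B^T}.
 \label{eq:product}
\end{equation}
If $A$ and $B$ are symmetric, then $AB-BA$ is antisymmetric and the last two terms vanish. Hence \eqref{eq:H} gives $\omega(H)=\phi(\Gamma)$ for every $\tau$. For $O=E(V)+cI$, taking $A=V^T$ and $B=V$ gives
\begin{equation}
 \omega(O^\dagger O)=\bigl(2\ip V\Gamma+c\bigr)^2
 +\ip{V^TV-VV^T}\Gamma+2\tau\|V-V^T\|_F^2 .
 \label{eq:osquare}
\end{equation}

Now apply $\omega$ to \eqref{eq:cert}. The left side is $\phi(\Gamma)+\lambda$, which does not depend on $\tau$. On the right, the coefficient of $\tau$ is $2\sum_\alpha\|V_\alpha-V_\alpha^T\|_F^2$. So every $V_\alpha$ is symmetric, the last two terms of \eqref{eq:osquare} vanish, and what remains is \eqref{eq:eval}.

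The right side of \eqref{eq:eval} is convex in $\Gamma$, so $H_2\succeq0$. It is nonnegative on $\cB$, so $\lambda\geq-\phi_*$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:square}}
\label{app:square}

\begin{proof}
Expanding the square and using \eqref{eq:H},
\[
 (u-2\gamma I)^TH_2(u-2\gamma I)
 =u^TH_2u-4E\bigl(\smat(H_2\gamma)\bigr)+4\gamma^TH_2\gamma\,I
 =H-E(K_\Gamma)+4\gamma^TH_2\gamma\,I .
\]
This is \eqref{eq:square}. The entries of $u-2\gamma I$ are Hermitian and lie in the real span of the entries of $z$, say $u-2\gamma I=Tz$. So \eqref{eq:square} is a certificate with $G_{\rm SF}=T^TH_2T\succeq0$, $D_\sigma=D_\Gamma$, and $Q_\sigma=Q_\Gamma$.

For $Z\in\cB$,
\[
 \ip{K_\Gamma}Z+\Tr(Q_\Gamma)=\ip{D_\Gamma}Z+\ip{Q_\Gamma}{I_N-Z}\geq0,
\]
with equality when $Z$ is the projector onto the negative eigenspace of $K_\Gamma$. Therefore
\[
 g_{\rm FW}(\Gamma)=2\ip{K_\Gamma}\Gamma+2\Tr(Q_\Gamma)
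 =2\ip{H_1}\Gamma+8\gamma^TH_2\gamma+2\Tr(Q_\Gamma)
 =\phi(\Gamma)+\lambda_P(\Gamma).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

\begin{proof}
By Proposition~\ref{prop:eval}, a certificate requires $H_2\succeq0$ and $\lambda\geq-\phi_*$. Suppose that $H_2\succeq0$ and that $\Gamma$ minimizes $\phi$ on $\cB$. The derivative of $\phi$ at $\Gamma$ toward any $Z\in\cB$ is nonnegative, so $g_{\rm FW}(\Gamma)=0$. By Proposition~\ref{prop:square}, the certificate \eqref{eq:square} then has value $-\phi_*$. Adding the square of a multiple of $I$ gives every larger value. Finally, \eqref{eq:interval} restates the inequalities $\lambda_*\leq\lambda_P(\Gamma)$ and $\phi_*\leq\phi(\Gamma)$.
\end{proof}

\section{Proofs of the consequences}
\label{app:extra}

\subsection{Proof of Proposition~\ref{prop:bordered}}
\label{app:bordered}

\begin{proof}
A feasible point of \eqref{eq:p0} gives one of \eqref{eq:pm} with the same value: take $s=Ut$, $D_\sigma=D$, and $Q_\sigma=Q$, and conjugate the bordered matrix by $\operatorname{diag}(U,1)$.

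Next take a feasible point of \eqref{eq:pm}, with value $\lambda$ and bordered matrix $M$. Then $H_2=U^TH_{\rm full}U\succeq0$. For $\Gamma\in\cB$ and $v=[\vecop(\Gamma);1]$, the equality constraints give
\[
 \phi(\Gamma)+\lambda=4v^TMv
 +\sum_\sigma\bigl[\ip{D_\sigma}\Gamma+\ip{Q_\sigma}{I_N-\Gamma}\bigr]\geq0,
\]
so $\lambda\geq-\phi_*$.

Finally, let $H_2\succeq0$. The point \eqref{eq:point} satisfies the equality constraint of \eqref{eq:p0}, and its bordered matrix is $[I_d,-\gamma]^TH_2[I_d,-\gamma]\succeq0$. Its value is $\lambda_P(\Gamma)$, which is $-\phi_*$ at a minimizer. Increasing $q$ gives every larger value. Both programs therefore have the feasible values listed in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:number}}
\label{app:number}

\begin{proof}
Let $\cB_\eta=\{\Gamma\in\cB:2\Tr(\Gamma)=\eta\}$. The last two terms of \eqref{eq:product} vanish when either matrix is $I_N$. For $\Gamma\in\cB_\eta$ and every $\tau$, this gives
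\[
 \omega(fr)=\omega(rf^\dagger)=\bigl(2\ip B\Gamma+c\bigr)\bigl(2\Tr(\Gamma)-\eta\bigr)=0 .
\]
The argument of Appendix~\ref{app:eval} therefore still yields \eqref{eq:eval} at such $\Gamma$, and so $\phi+\lambda\geq0$ on $\cB_\eta$.

Conversely, let $\Gamma$ minimize $\phi$ on $\cB_\eta$. Occupy an orthonormal eigenbasis of $K_\Gamma$ in order of increasing eigenvalue, the last vector possibly in part, until the total occupation is $\eta/2$. Call the resulting matrix $Z\in\cB_\eta$. Let $\mu$ be the last eigenvalue used, or the lowest one if $\eta=0$. Then $Z$ minimizes $\ip{K_\Gamma-\mu I_N}{\cdot\,}$ on all of $\cB$. For the Hamiltonian $H-\mu E(I_N)$, the Frank--Wolfe gap at $\Gamma$ is thus
\[
 2\ip{K_\Gamma-\mu I_N}{\Gamma-Z}=2\ip{K_\Gamma}{\Gamma-Z}\leq0,
\]
by first-order optimality on $\cB_\eta$. The gap is always nonnegative, so it is zero. Proposition~\ref{prop:square} now gives a certificate for $H-\mu E(I_N)$ of value $\mu\eta-\phi(\Gamma)$. Adding $\mu r$ to both sides gives one for $H$ of value $-\phi(\Gamma)$, with $f=\tfrac12\mu I$.
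\end{proof}

\end{document}
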